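# Exact Worst-Case Order of a Newton-Type Algorithm for Nonnegative Matrix Factorization with Alpha-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Nakatsu and Takahashi for nonnegative matrix factorization with the alpha-divergence keeps all variables at or above a small constant $\epsilon$ and is known to stop after finitely many rounds. We determine the worst-case number of rounds as $\epsilon\to0$, up to constant factors, for every $\alpha\ne0,1$. The positive data matrix, the rank and the positive tolerances (including the threshold for skipping a variable) are fixed, and the initial solutions have moderate size and bounded divergence. The order is $\epsilon^{-\alpha}$ for $\alpha>0$ and $\epsilon^{-\alpha(\alpha+2)}$ for $\alpha<-2$. It is logarithmic at $\alpha=-2$, constant at $\alpha=-1$, and doubly logarithmic elsewhere in $(-2,0)$. In rank-two examples, the same orders occur from optimally scaled initial solutions that do not depend on $\epsilon$ and fit the data to any prescribed relative accuracy. In the same setting, one more derivative evaluation per update makes the number of rounds bounded in $\epsilon$.

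**Keywords:** Nonnegative matrix factorization · Alpha-divergence · Newton method · Iteration complexity · Lower bound

## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates a nonnegative matrix $X$ by a product $WH^{\mathrm T}$ of nonnegative factors [1,2]. To keep the iterations well-defined and to prove convergence, one often requires all entries of the factors to be at least a small constant $\epsilon$ [3,4]. Since $\epsilon$ is not part of the original problem, the running time should depend on it as little as possible.

For the alpha-divergence, Nakatsu and Takahashi [5] gave a coordinate descent algorithm that takes a Newton step and corrects it by linear interpolation when it passes the minimizer. They proved finite termination and found the algorithm much faster than the multiplicative update rule on a random matrix. Sano, Migita and Takahashi [6,7] later reported that it becomes very slow for some values of $\alpha$, and designed a damped replacement. Damped Newton methods with descent guarantees also exist for the Kullback–Leibler divergence [8,9]. The Newton–secant combination is classical [10], as is the stagnation of interpolation against an endpoint with a large function value [11]. However, we know of no quantitative lower or upper bound on the number of rounds of the algorithm in [5].

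In this paper, we find the best possible dependence on $\epsilon$ in the termination theorem of [5], for fixed data, fixed positive tolerances and initial solutions of moderate size and bounded divergence (Theorem 1). The lower bounds hold for every positive matrix, every rank and every update order (Theorems 2 and 3). We then construct examples in which neither rescaling nor an accurate initial fit helps (Theorem 4). Finally, we show that a small change to the update removes the dependence on $\epsilon$ from the bound (Theorem 5).

**Notation:** $X$ is a positive $M\times N$ matrix with smallest entry $X_{\min}$ and largest entry $X_{\max}$, and $L=\max\{M,N\}$. The entries of $W$ and $H$ are called variables. Distances between pairs $(W,H)$ are measured in the entrywise $\ell_1$ norm. The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$ and may change from line to line. Arithmetic is exact.

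## 2 Algorithm and Main Result

### 2.1 Optimization Problem

Let $\alpha\neq0,1$, $0<\epsilon\le1$ and $Y=WH^{\mathrm T}$. The problem is to minimize the nonnegative function

$$D(W,H)=\frac1{\alpha(1-\alpha)}\sum_{i,j}\left[\alpha X_{ij}+(1-\alpha)Y_{ij}-X_{ij}^\alpha Y_{ij}^{1-\alpha}\right]$$

over $\mathcal F_\epsilon=[\epsilon,\infty)^{M\times K}\times[\epsilon,\infty)^{N\times K}$. Its partial derivatives are

$$\frac{\partial D}{\partial W_{ik}}=\sum_jG_{ij}H_{jk},\qquad \frac{\partial D}{\partial H_{jk}}=\sum_iG_{ij}W_{ik},\qquad G_{ij}=\frac{1-(X_{ij}/Y_{ij})^\alpha}{\alpha}.$$

The quantity $G_{ij}$ increases with $Y_{ij}$ and has the sign of $Y_{ij}-X_{ij}$. If $\alpha>0$ then $G_{ij}<1/\alpha$. If $\alpha<0$ then $G_{ij}\ge-1/|\alpha|$, and $G_{ij}$ extends continuously to $Y_{ij}=0$.

Let $f$ be $D$ as a function of one variable, and let $x$ be the current value of that variable. By symmetry, we write formulas only for $W_{ik}$. Put $h_j=H_{jk}$, $X_j=X_{ij}$, $S=\sum_jh_j$ and $y_j(t)=h_jt+\sum_{k'\ne k}W_{ik'}H_{jk'}$. Then

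$$f'(t)=\frac1\alpha\Big(S-\sum_jh_jX_j^\alpha y_j(t)^{-\alpha}\Big),\qquad f''(t)=\sum_jh_j^2X_j^\alpha y_j(t)^{-\alpha-1}. \tag{1}$$

The increasing function $f'$ is strictly concave for $\alpha>-1$, affine for $\alpha=-1$, and strictly convex for $\alpha<-1$. Since $h_jx\le y_j(x)$,

$$xf''(x)\le S-\alpha f'(x). \tag{2}$$

### 2.2 Newton-Type Algorithm

By "the algorithm" we mean Algorithm 3 of [5], which has tolerances $\delta_1,\delta_2>0$ and $\delta_3\in[0,\delta_1)$. A round visits each variable once, in a fixed order. A variable is *skipped* if $x=\epsilon$ and $f'(x)\ge-\delta_3$, or if $x>\epsilon$ and $|f'(x)|\le\delta_3$. Otherwise it is *updated* to $x^+$, where

$$z=\max\Big\{\epsilon,\ x-\frac{f'(x)}{f''(x)}\Big\},\qquad 
x^+=\begin{cases}z,&\text{if } f'(z)f'(x)\ge0,\\[2pt] x-\dfrac{z-x}{f'(z)-f'(x)}f'(x),&\text{otherwise.}\end{cases} \tag{3}$$

We call the second case a secant step. After each round, the stopping test *fails* if some variable has derivative below $-\delta_1$, or has derivative above $\delta_1$ and value above $\epsilon+\delta_2$. Otherwise the algorithm stops. The experiments in [5] use $\epsilon=\delta_2=10^{-6}$, $\delta_1=10^{-4}$ and $\delta_3=\delta_1/2$.

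### 2.3 Worst-Case Number of Rounds

For $B\ge1$, let $\mathcal I_\epsilon(B)$ be the set of $(W,H)\in\mathcal F_\epsilon$ such that $D(W,H)\le B$ and the largest variable lies in $[1/B,B]$. Define

$$\Phi_\alpha(\epsilon)=\begin{cases}
\epsilon^{-\alpha(\alpha+2)},&\alpha<-2,\\
\log(1/\epsilon),&\alpha=-2,\\
\log\log(1/\epsilon),&-2<\alpha<0,\ \alpha\ne-1,\\
1,&\alpha=-1,\\
\epsilon^{-\alpha},&\alpha>0.
\end{cases}$$

**Theorem 1.** Fix a positive matrix $X$, a rank $K$, a parameter $\alpha\ne0,1$, tolerances $\delta_1>\delta_3>0$ and $\delta_2>0$, and an update order. Let $T_\epsilon(B)$ be the supremum of the number of rounds over initial solutions in $\mathcal I_\epsilon(B)$. As $\epsilon\to0$, we have $T_\epsilon(B)=O(\Phi_\alpha(\epsilon))$ for every fixed $B$, and $T_\epsilon(B)=\Theta(\Phi_\alpha(\epsilon))$ for every sufficiently large fixed $B$.

The lower bound is proved in Section 3 and the upper bound in Section 4.

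### 2.4 Basic Properties

The first lemma is a quantitative form of the descent property in [5].

**Lemma 1.** Every update satisfies $f'(x^+)f'(x)\ge0$ and

$$f(x)-f(x^+)\ge\tfrac12|f'(x)|\,|x^+-x|.$$

Upward updates with $\alpha\ge-1$ and downward updates with $\alpha\le-1$ have $x^+=z$. Every other update is a secant step or has $x^+=\epsilon$.

*Proof.* Let $\sigma$ be the sign of $f'(x)$. In the first two cases, $\sigma f'$ is convex. It lies above its tangent at $x$, which is nonnegative between $x$ and $z$, so $x^+=z$.

In the other cases, $\sigma f'$ is strictly concave. Thus $\sigma f'(z)<0$ unless the Newton point was clipped to $\epsilon$, which proves the last assertion. Moreover, $\sigma f'$ lies above its chord between $x$ and $z$.

In all cases, between $x$ and $x^+$, the function $\sigma f'$ dominates an affine function that equals $|f'(x)|$ at $x$ and is nonnegative at $x^+$. Integration completes the proof. □

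**Lemma 2.** Fix $a,R>0$ and $\theta\ge0$, and let $s_{t+1}=s_t+as_t^\theta$. As $s_0\to0^+$, the first $t$ with $s_t>R$ has order $s_0^{1-\theta}$ if $\theta>1$, $\log(1/s_0)$ if $\theta=1$, $\log\log(1/s_0)$ if $0<\theta<1$, and $1$ if $\theta=0$.

*Proof.* The cases $\theta=0,1$ are immediate. Suppose $s_t\le R$. If $\theta>1$, the mean value theorem places $s_t^{1-\theta}-s_{t+1}^{1-\theta}$ between two positive constants, which gives the claim.

If $0<\theta<1$, then $as_t^\theta\le s_{t+1}\le(a+R^{1-\theta})s_t^\theta$. Hence $\log s_t=\theta^t\log s_0+O(1)$ up to and including the first index with $s_t>R$. Exceeding $R$ therefore requires $\theta^t\log(1/s_0)=O(1)$. Conversely, once this quantity is at most $1$, we have $s_t\ge c$, and $O(1)$ further steps suffice. □

Because $s\mapsto s+as^\theta$ is increasing, the lemma also gives one-sided bounds when the recurrence is an inequality. From now on,

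$$\theta=\begin{cases}(1+\alpha)^2,&\alpha\le-1,\\ 1+\alpha,&-1<\alpha<0,\\ 1,&\alpha>0.\end{cases}$$

For $\alpha<0$, the order in Lemma 2 is then $\Phi_\alpha(s_0)$.

## 3 Lower Bounds

Theorems 2 and 3 hold for every positive $X$, every $K$, every update order and every $\delta_3\in[0,\delta_1)$.

### 3.1 Positive Alpha

When $Y$ is too large, the Newton point is clipped to $\epsilon$. The derivative there can have size $\epsilon^{-\alpha}$, in which case the secant step barely moves.

**Theorem 2.** Let $\alpha>0$. Suppose all initial variables lie in $[a,b]$, where

$$a^2\ge4(1+\alpha)^{1/\alpha}X_{\max},\qquad a>2\max\{\epsilon+\delta_2,\ (1+\alpha)\delta_1\}.$$

Then the algorithm performs more than $Q/2$ rounds, where

$$Q=\frac{a}{2Lb}\left(\frac{X_{\min}}{Kb\epsilon}\right)^\alpha.$$

*Proof.* We may assume $Q\ge2$. Call a variable large if it is at least $a/2$. Say that $k$ covers $(i,j)$ if $W_{ik}$ and $H_{jk}$ are both large. We prove by induction on the updates that, during the first $\lfloor Q/2\rfloor$ rounds, no variable increases, every variable is large or equal to $\epsilon$, and every $(i,j)$ is covered.

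These properties give $Y_{ij}\ge a^2/4$ and hence $G_{ij}\ge1/(1+\alpha)$. Variables equal to $\epsilon$ are therefore skipped. A variable in a covering pair has derivative above $\delta_1$ and value above $\epsilon+\delta_2$, so the stopping test fails. It remains to carry out the induction.

Consider an update of a large variable $W_{ik}$. Since $f'(x)\ge S/(1+\alpha)$, inequality (2) gives $xf''(x)\le f'(x)$. Thus $z=\epsilon$.

If, for each $j$, the pair $(i,j)$ is covered by an index other than $k$, then $f'(\epsilon)>0$ and $x^+=\epsilon$. All pairs remain covered.

Otherwise some $(i,j)$ is covered only by $k$. For this $j$ we have $h_j\ge a/2$ and $y_j(\epsilon)\le Kb\epsilon$. Since $S\le Lb$, formula (1) gives $f'(\epsilon)\le-(Q-1)S/\alpha$. Also $0<f'(x)\le S/\alpha$. The update is thus a secant step with

$$0<x-x^+=(x-\epsilon)\frac{f'(x)}{f'(x)-f'(\epsilon)}\le\frac xQ.$$

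After at most $Q/2$ such steps, the variable retains at least half its initial value and is still large. □

For example, take the dimensions and parameters used in [5], with $M=40$, $N=20$, $K=5$ and $\alpha=2.5$. If the entries of $X$ lie in $[0.5,1]$ and the initial variables lie in $[3,6]$, more than $10^8$ rounds are needed.

The multiplicative update rule [2] can be much faster. It replaces $x$ by

$$\max\Big\{\epsilon,\ x\Big(S^{-1}\sum_jh_j(X_j/y_j(x))^\alpha\Big)^{1/\alpha}\Big\}.$$

Let $K=1$, let $X$ be the all-ones matrix, and start as in Theorem 2 with $\epsilon\le1/b$. Updating $W$ sets all its entries to a common value $m\in[1/b,1/a]$, and updating $H$ then sets all its entries to $1/m$. Thus one multiplicative round gives an exact factorization, whereas (3) needs $\Omega(\epsilon^{-\alpha})$ rounds to stop.

### 3.2 Negative Alpha

For $\alpha<0$, put $\beta=-\alpha$ and $\kappa=(1-2^{-\beta})/\beta$. The difficulty now arises when $Y$ is too small.

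**Lemma 3.** Let $\alpha<0$, and suppose $y_j(x)\le\rho X_j$ for all $j$, where $\rho\le1/2$. Then $f'(x)\le-\kappa S$, and an update gives

$$y_j(x^+)\le(\rho+C\rho^\theta)X_j\quad\text{for all }j,$$

where $C$ depends only on $X$ and $\alpha$.

*Proof.* By (1), $\kappa S\le-f'(x)\le S/\beta$. Let $h=\max_jh_j$, so that $h\le S\le Lh$. It suffices to prove $h(x^+-x)\le C\rho^\theta$.

If $\beta\le1$, then $x^+=z$ and $f''(x)\ge ch^2\rho^{\beta-1}$. Hence $h(x^+-x)\le C\rho^{1-\beta}$.

If $\beta>1$, then $f''(x)\le Ch^2\rho^{\beta-1}$, so $\ell=h(z-x)$ satisfies $\ell\ge c\rho^{1-\beta}$. The inequality $(y+\ell)^\beta-y^\beta\ge\ell^\beta$ gives $f'(z)-f'(x)\ge ch\ell^\beta$. By Lemma 1 the update is a secant step, and

$$h(x^+-x)=\frac{\ell\,|f'(x)|}{f'(z)-f'(x)}\le C\ell^{1-\beta}\le C\rho^{(\beta-1)^2}.\qquad\square$$

**Theorem 3.** Let $\alpha<0$. If the initial solution satisfies $Y\le\rho_0X$ entrywise and has a variable larger than $\delta_1/\kappa$, then the algorithm performs $\Omega(\Phi_\alpha(\rho_0))$ rounds as $\rho_0\to0$, uniformly in $\epsilon$.

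*Proof.* Let $\rho=\max_{i,j}Y_{ij}/X_{ij}$. While $\rho\le1/2$, all derivatives are negative and no variable decreases. Hence some variable has $S>\delta_1/\kappa$, and the test fails by Lemma 3. By Lemmas 2 and 3, it takes $\Omega(\Phi_\alpha(\rho_0))$ updates for $\rho$ to exceed $1/2$. A round contains at most $(M+N)K$ updates. □

The lower bound in Theorem 1 follows. For $\alpha>0$, set all variables to one sufficiently large constant and use Theorem 2. For $\alpha<0$, set the entries of $W$ to $\epsilon$ and those of $H$ to $1+\delta_1/\kappa$, and use Theorem 3. In both cases the initial solution belongs to $\mathcal I_\epsilon(B)$ for some $B$ independent of $\epsilon$.

### 3.3 Accurate Initial Solutions

The initial solutions above have the wrong scale, which is commonly corrected by multiplying $W$ by the best scalar (see, e.g., [8]). For $\alpha<0$ they also depend on $\epsilon$. We now show that the algorithm can reach a slow state from an initial solution with neither feature.

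**Theorem 4.** Let $M=3$ and $K=2$. Fix $N$, $\alpha\ne0,1$, $\delta_1>\delta_3>0$, $\delta_2>0$, and an order that visits $W$ before $H$. For every $\eta>0$ there are positive matrices $X,W,H$, independent of $\epsilon$, with the following properties.

1. $|Y_{ij}/X_{ij}-1|\le\eta$ for all $i,j$.
2. The function $t\mapsto D(tW,H)$ is minimized at $t=1$.
3. For every data matrix and initial solution in a fixed neighborhood of $(X,W,H)$, the algorithm performs $\Theta(\Phi_\alpha(\epsilon))$ rounds as $\epsilon\to0$.

*Proof.* The upper bound in Property 3 is part of Theorem 1, so we prove the remaining claims.

*Construction.* Let every row of $H$ be $(p,q)$, and let

$$W=\begin{pmatrix}s&r\\u&v\\s&v'\end{pmatrix}.$$

Prescribe $(G_{1j},G_{2j},G_{3j})=(g,\gamma,-\gamma)$ by defining $X_{ij}=Y_{ij}(1-\alpha G_{ij})^{1/\alpha}$. The free positive parameters are $g,s,v,p,r$. The others are

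$$q=\frac{2\delta_1}{Ng},\qquad\gamma=\frac{g\delta_3}{4\delta_1},\qquad u=\frac{2\delta_1}\gamma,\qquad v'=v+\frac{rg+pA/q}{\gamma},$$

where $A=2\delta_1+s(g-\gamma)$. Choose the free parameters in the following order.

- Take $g<1$ so small that $|\alpha|g<1/2$, $4N\delta_2g\le\delta_3$, and Property 1 holds. If $\alpha<0$, also require $g<\kappa$.
- Take $s<\delta_1/8$ with $s(1/|\alpha|+\gamma)<\delta_1/2$.
- Take $v$ so large that $2\delta_2u^2/(vq)<\delta_1/4$.
- Take $p=2\delta_2$ if $\alpha>0$. If $\alpha<0$, take $p\le2\delta_2$ sufficiently small, as specified below.
- Take $r\le p$ sufficiently small, as specified below.

At the initial solution,

$$\frac{\partial D}{\partial W}=\begin{pmatrix}Npg&2\delta_1\\Np\gamma&\delta_3/2\\-Np\gamma&-\delta_3/2\end{pmatrix},\qquad\frac{\partial D}{\partial H_{j1}}=A,\qquad\frac{\partial D}{\partial H_{j2}}=-\frac{pA}q.$$

The convex function $D(tW,H)=D(W,tH)$ has derivative $N(pA-pA)=0$ at $t=1$. This proves Property 2.

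We have $2\delta_1<A<3\delta_1$, $Npg\le\delta_3/2$ and $pA/q<3\delta_3/4$. So every variable other than $W_{12}$ and the $H_{j1}$ has derivative smaller than $\delta_3$ in absolute value. For $H_{j1}$, formula (1) and the bound $(X_{ij}/Y_{ij})^\alpha\le2$ give

$$pf''(p)\le2\left(2s+\frac{u^2p}{vq}\right)<\delta_1<f'(p). \tag{4}$$

As $r\to0$, the entries $Y_{1j}$ tend to $sp>0$, and the second derivative in $W_{12}$ stays bounded. Choose $r$ so small that the Newton point for $W_{12}$ is negative, and that lowering $W_{12}$ to any value in $[0,r]$ preserves its positive derivative, the strict skipping conditions and (4). In the first round, $W_{12}$ is then set to $\epsilon$ and the other entries of $W$ are skipped.

*The case $\alpha>0$.* By continuity, there is $\tau\in(0,\delta_2/2)$ such that these strict inequalities persist while every $H_{j1}$ lies in $[p-\tau,p]$. During this time, for small $\epsilon$, only the $H_{j1}$ are updated, each update has $z=\epsilon$, and the test fails.

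Setting $H_{j1}=\epsilon$ would give $Y_{1j}=(s+q)\epsilon$. Hence $f'(\epsilon)\le-c\epsilon^{-\alpha}$, and each update is a secant step of length $O(\epsilon^\alpha)$. Leaving $[p-\tau,p]$ takes $\Omega(\epsilon^{-\alpha})$ rounds.

*The case $\alpha<0$.* Consider points at which

$$H_{j1}\in[0,p],\qquad 0\le W_{12}\le\beta\delta_3/2,\qquad |G_{1j}|\le1/\beta\qquad\text{for all } j,$$

and the remaining variables have their initial values. Rows 2 and 3 of $Y$ are within $O(p)$ of their initial values, which are at least $vq$. Thus, uniformly as $p\to0$ with $r\le p$, we have $G_{2j}\to\gamma$, $G_{3j}\to-\gamma$ and $v'\to v$. It follows that

$$\frac{\partial D}{\partial H_{j1}}\ge2\delta_1-s(1/\beta+\gamma)-o(1),\qquad\left|\frac{\partial D}{\partial H_{j2}}\right|\le\frac{\delta_3}2+o(1).$$

The derivatives for entries of $W$ other than $W_{12}$ are also at most $\delta_3/2+o(1)$ in absolute value. Choose $p<\beta\delta_3/2$ so small that the lower bound above exceeds $\delta_1$ and all the upper bounds are below $\delta_3$.

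The first round only lowers $Y$, and $g<1/\beta$, so these estimates apply throughout it. Together with (4), they show that each $H_{j1}$ is set to $\epsilon$ and each $H_{j2}$ is skipped. After this round, $\rho=\max_jY_{1j}/X_{1j}$ is $O(\epsilon)$.

Since $W_{12}\le C\rho$, the estimates continue to apply while $\rho$ is below a suitable constant $\rho_*\le1/2$. During this time only $W_{12}$ is updated. Its derivative is at most $-\kappa Nq<-2\delta_1$, so the test fails. By Lemmas 2 and 3, this lasts $\Omega(\Phi_\alpha(\epsilon))$ rounds.

*Perturbations.* All decisions to skip, clip or continue were deduced from strict inequalities between continuous functions on compact sets that do not depend on $\epsilon$. They persist in a sufficiently small neighborhood of $(X,W,H)$ for all small $\epsilon$. The step estimates hold there with different constants. □

## 4 Upper Bound

Throughout this section, $\delta_3>0$ and the run starts in $\mathcal I_\epsilon(B)$. Constants do not depend on the initial solution. The *length* of a sequence of updates is the sum of their values of $|x^+-x|$.

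**Lemma 4.** The whole run has length at most $2B/\delta_3$. The largest variable always lies between $\mu_0=\min\{1/B,\sqrt{X_{\min}/K}\}$ and $B+2B/\delta_3$.

*Proof.* Every update has $|f'(x)|>\delta_3$, so by Lemma 1 it lowers $D$ by at least $\delta_3|x^+-x|/2$. This proves both upper bounds.

An upward update cannot lower the largest variable. After a downward update, $f'(x^+)\ge0$, so $Y_{ij}\ge X_{ij}$ for some $(i,j)$. Some variable is then at least $\sqrt{X_{\min}/K}$. □

Put $U=B+2B/\delta_3+2$.

**Lemma 5.** There are constants $\lambda\in(0,1]$ and $y_0>0$ with the following property. If the test fails at an iterate $P$, then there is a variable for which one of the following statements holds.

1. Its derivative is below $-\delta_3$ at every feasible point within distance $2\lambda$ of $P$.
2. Its value at $P$ exceeds $\epsilon$, and its derivative is above $\delta_3$ at every such point. If $\alpha>0$, all entries of $Y$ are also at least $y_0$ at every such point.

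*Proof.* All points under consideration lie in the box $[0,U]^{(M+N)K}$. If $\alpha<0$, the gradient is uniformly continuous on this box. Since $\delta_1>\delta_3$, any variable that violates the test has the required property for small $\lambda$.

Let $\alpha>0$. In the box,

$$\alpha\,\frac{\partial D}{\partial W_{ik}}\le LU-H_{jk}(X_{\min}/Y_{ij})^\alpha.$$

Thus, for each $\mu>0$, there is $\psi(\mu)>0$ such that $H_{jk}\ge\mu/2$ and $Y_{ij}\le2\psi(\mu)$ imply $\partial D/\partial W_{ik}<-\delta_3$. The same holds with the factors exchanged. Put $\mu_1=\psi(\mu_0)/(KU)$.

Suppose that at $P$ we have $\max\{W_{ik},H_{jk}\}\ge\mu$ and $Y_{ij}<\psi(\mu)$ for some $i,j,k$ and some $\mu\in\{\mu_0,\mu_1\}$. Then Statement 1 holds for small $\lambda$.

Otherwise, by Lemma 4 and symmetry, assume $H_{j_0k}\ge\mu_0$ for some $j_0,k$. Then $Y_{ij_0}\ge\psi(\mu_0)$ for every $i$, so every row of $W$ has an entry at least $\mu_1$. This in turn gives $Y_{ij}\ge\psi(\mu_1)$ for all $i,j$. Put $y_0=\psi(\mu_1)/2$. For small $\lambda$, the points under consideration lie in the compact part of the box where all $Y_{ij}\ge y_0$. The gradient is uniformly continuous there, and we conclude as for $\alpha<0$. None of the restrictions on $\lambda$ involves $P$ or $\epsilon$. □

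**Lemma 6.** Every upward update satisfies $x^+-x\ge cx^\theta$. A downward update with $x^+>\epsilon$ satisfies $x-x^+\ge c$ if $\alpha<0$. It satisfies $x-x^+\ge c\epsilon^\alpha$ if $\alpha>0$ and $y_j(x)\ge y_0$ for all $j$.

*Proof.* In these cases $|x^+-x|=|f'(x)|/m\ge\delta_3/m$. Here $m=f''(x)$ for a Newton step, and $m$ is the mean of $f''$ between $x$ and $z$ for a secant step. Lemma 1 tells us which applies.

*The case $\alpha\le-1$.* The function $f''$ is nondecreasing, and $f''(t)\le C(1+t)^{\beta-1}$. Hence $m\le C$ for a downward update. For an upward update, $\delta_3<|f'(x)|\le S/\beta$ gives $\max_jh_j\ge c$. Since $y_j(x)\ge h_jx$, we get $f''(x)\ge cx^{\beta-1}$, and so $1+z\le Cx^{1-\beta}$. Therefore $m\le f''(z)\le Cx^{-(\beta-1)^2}$.

*The case $-1<\alpha<0$.* From $y_j(t)\ge h_jt$ we get $f''(t)\le Ct^{-\theta}$, where $0<\theta<1$. For $z<x$, the mean of $t^{-\theta}$ over $[z,x]$ is at most its mean over $[0,x]$, which is $x^{-\theta}/(1-\theta)$. Hence $|x^+-x|\ge cx^\theta$ in both directions. A downward update has $x>x-x^+\ge cx^\theta$. This bounds $x$, and thus $x-x^+$, below by a positive constant.

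*The case $\alpha>0$.* For an upward update, (2) gives

$$x^+-x\ge\frac{x|f'(x)|}{S+\alpha|f'(x)|}\ge\frac{\delta_3}{LU+\alpha\delta_3}\,x.$$

Consider a downward update. If $x-z\le y_0/(2U)$, then $y_j\ge y_0/2$ on $[z,x]$, so $m\le C$. Otherwise, use $y_j(z)\ge(z/x)y_j(x)\ge\epsilon y_0/U$. By (1), $f'(x)-f'(z)\le C\epsilon^{-\alpha}$, and division by $x-z>y_0/(2U)$ gives $m\le C\epsilon^{-\alpha}$. □

*Proof of the upper bound in Theorem 1.* Suppose the test fails after each of the first $T$ rounds. Divide these rounds greedily into consecutive blocks. A block is either a single round of length above $\lambda$, or a longest available sequence of rounds of total length at most $\lambda$. Any two consecutive blocks have total length above $\lambda$. By Lemma 4, there are at most $1+4B/(\lambda\delta_3)$ blocks.

Consider a block of length at most $\lambda$, and apply Lemma 5 at its last point. Under Statement 1, the same variable is updated upward in every round of the block. Its values lie in $[\epsilon,U]$. By Lemmas 2 and 6, the block has $O(\Phi_\alpha(\epsilon))$ rounds if $\alpha<0$, and $O(\log(1/\epsilon))$ rounds if $\alpha>0$.

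Under Statement 2, the variable never increases in the block and ends above $\epsilon$. It is therefore updated downward, with $x^+>\epsilon$, in every round. By Lemma 6, the block has $O(1)$ rounds if $\alpha<0$, and $O(\epsilon^{-\alpha})$ rounds if $\alpha>0$.

Summing over the blocks gives $T=O(\Phi_\alpha(\epsilon))$. □

## 5 Modified Algorithm

The growth in Theorem 1 comes from the step lengths in (3), and it can be removed without changing the problem or the stopping test. Add the following step to every update in round $l=1,2,\dots$

> Let $\sigma$ be the sign of $f'(x)$, and put $\tilde x=\max\{\epsilon,\ x-\sigma/\sqrt l\}$. If $\sigma f'(\tilde x)>\delta_3$ and $|\tilde x-x|>|x^+-x|$, replace $x^+$ by $\tilde x$.

**Theorem 5.** Under the assumptions of Theorem 1, for every fixed $B$, the modified algorithm stops within a number of rounds that is bounded uniformly over $\epsilon\in(0,1]$ and initial solutions in $\mathcal I_\epsilon(B)$.

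*Proof.* An accepted trial point preserves the sign of $f'$ and lowers $D$ by at least $\delta_3|\tilde x-x|$. Hence Lemma 4 remains valid, and so does Lemma 5, which uses no other property of the updates.

Suppose the test fails after round $l\ge\lambda^{-2}$. We claim that this round has length at least $1/\sqrt l$. This is clear if its length exceeds $\lambda$. Otherwise take the variable given by Lemma 5 at the end of the round. It was not skipped, and its trial point was within distance $\lambda+1/\sqrt l\le2\lambda$ of the end of the round. Thus $\sigma f'(\tilde x)>\delta_3$, and the variable moved at least as far as $\tilde x$. Under Statement 1 the move was upward, and under Statement 2 it ended above $\epsilon$. In either case $\tilde x$ was not clipped, so $|\tilde x-x|=1/\sqrt l$.

If the first $T$ tests fail, Lemma 4 now gives $\sum_{\lambda^{-2}\le l\le T}l^{-1/2}\le2B/\delta_3$. This bounds $T$ independently of $\epsilon$. □

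## 6 Conclusion

For fixed data and positive tolerances, and for initial solutions of moderate size and bounded divergence, we have found the exact worst-case dependence on $\epsilon$ of the algorithm of Nakatsu and Takahashi. It is at most logarithmic precisely when $-2\le\alpha<0$, and polynomial otherwise. One additional derivative evaluation per update removes it.

These are worst-case results and do not contradict the experiments in [5]. We have not determined the sharp dependence on the tolerances or the dimensions, and our upper bounds do not cover $\delta_3=0$.
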